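\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{ass}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{examp}{Example}[section]

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\COST}{\mathrm{COST}}

\begin{document}

\begin{center}
{\Large\textbf{Small-noise complexity of multi-index estimators\\[3pt] for Bayesian inverse problems}}
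\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the cost of estimating posterior expectations to root mean square error $\eps$ when the model is discretized in $D$ directions and the noise level $\sigma$ is small. Let $\rho_1\ge\dots\ge\rho_D$ be the ratios of cost rate to convergence rate, and let $R_k=\rho_1+\dots+\rho_k$. The multi-index Sequential Monte Carlo ratio estimator of Law, Walton, Yang and Jasra removes $R_D$ from the exponent of $1/\eps$. We show that $R_D$ returns as the exponent of $1/\sigma$. Under a Hellinger separation condition, and for most data, such an estimator costs at least $c\,\sigma^{-R_D}\eps^{-2}$ if it is uniformly accurate over bounded test functions and does not badly underestimate the evidence. This holds for every index set and all mutation kernels. We verify the condition for log Gaussian process models and for elliptic problems in which the compliance is observed.

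We then find the minimax cost, up to logarithmic factors, over additive-noise problems with product-form convergence and evidence above a small constant. From forward evaluations it is $\sigma^{-\rho_1}\eps^{-\max\{2,\rho_1\}}$. From likelihood evaluations, with a regular noise density proportional to $e^{-\psi}$ and enough observations, the exponent of $1/\sigma$ is $R_k$, where $k=\min\{D,\deg\psi\}$. It is therefore $\rho_1+\rho_2$ for Gaussian noise and $R_D$ for Student noise. For Laplace noise the cost is $\sigma^{-R_D}\eps^{-\max\{2,R_D\}}$, which is no better than on full tensor grids.
\end{abstract}

\section{Introduction}

Multilevel Monte Carlo (MLMC) \cite{giles} estimates an expectation by spreading samples over a hierarchy of discretizations. In favourable cases it reaches root mean square error $\eps$ at the canonical cost $\cO(\eps^{-2})$. Suppose that there are $D$ directions to refine, and that halving the mesh width in direction $i$ divides the corresponding error by $2^{s_i}$ and multiplies the cost by $2^{\gamma_i}$. Order the directions so that the ratios $\rho_i=\gamma_i/s_i$ are non-increasing, and put
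\[
R_k=\rho_1+\dots+\rho_k .
\]
One solve of accuracy $\eps$ on a full tensor grid costs $\eps^{-R_D}$, so MLMC on such grids is not canonical when $R_D>2$. Multi-index Monte Carlo (MIMC) \cite{mimc} avoids this curse of dimensionality. It uses mixed differences, as in the sparse grid combination technique \cite{gsz}, and needs only $\rho_1<2$.

In a Bayesian inverse problem \cite{stuart} the expectation is taken under a posterior $\pi(dx)=Z^{-1}L(x)\pi_0(dx)$, where the evidence $Z$ is unknown and only approximations $L_\alpha$ of the likelihood $L$ can be evaluated. Multilevel methods for this task include Sequential Monte Carlo (SMC) samplers \cite{mlsmc} and ratios of prior expectations \cite{sst}. Multi-index methods were proposed in \cite{mimcmc,mismc2}. Law, Walton, Yang and Jasra \cite{lwyj} introduced the multi-index SMC (MISMC) ratio estimator and proved that it is canonical with no constraint on $R_D$. Its discretization bias was later removed by randomization \cite{rmismc}.

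These theorems concern a fixed likelihood, and their constants are not tracked. A main reason to prefer SMC to importance sampling is that the data are informative, so the dependence on the noise level $\sigma$ matters. With a single index this issue is well recognized. Solver tolerances are tied to the noise level in \cite{capistran}, and the noise is inflated on coarse levels in \cite{latz,vanmechelen}. Lower bounds for integration against an exactly known unnormalized density appear in \cite{mathenovak}. We know of no earlier lower bound in the noise level for multi-index inference.

The present work gives such bounds, with algorithms that attain them up to logarithmic factors.

\emph{Ratio estimators.} Suppose that the exact and approximate models are statistically distinguishable whenever one direction is too coarse for the noise level. Theorem \ref{thm:ratio} shows that, for most data, a multi-index ratio estimator then costs at least $c\,\sigma^{-R_D}\eps^{-2}$. This is the price of $\eps^{-2}$ full tensor grid solves of accuracy $\sigma$. The error is measured over all test functions bounded by one, and the denominator must be at least $Z/2$ with probability at least $1/2$. The bound concerns a fixed model, and no choice of index set, sample sizes or mutation kernels avoids it. For the log Gaussian models of \cite{lwyj} with $n$ points and trapezoidal quadrature, it is $c\,n^{5/4}\eps^{-2}$. The exponent $5/4$ is the one that \cite{lwyj} removes from the complexity of MLMC.

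\emph{All algorithms.} Theorem \ref{thm:minimax} treats additive noise with density proportional to $e^{-\psi}$. The worst case is taken over forward maps with product-form convergence and evidence above a small constant. With access to the forward map, the optimal exponent of $1/\sigma$ is $\rho_1$. With access to the likelihood only, it is
\[
R_k,\qquad k=\min\{D,\deg\psi\},
\]
where $\deg\psi=\infty$ if $\psi$ is not a polynomial. This needs mild regularity of $\psi$, and the lower bound needs $2^{k-1}$ observations, or just one if the noise is Gaussian. A kink in $\psi$ can also raise the exponent of $1/\eps$. For Laplace noise, no likelihood-based algorithm is canonical on the whole class when $R_D>2$.

As an illustration, take Gaussian noise, $D\ge2$, and a second-order solver of linear cost. Up to logarithmic factors in $\sigma$, the three costs are
\[
\underbrace{\sigma^{-1/2}\eps^{-2}}_{\text{forward evaluations}},\qquad
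\underbrace{\sigma^{-1}\eps^{-2}}_{\text{likelihood evaluations}},\qquad
\underbrace{\sigma^{-D/2}\eps^{-2}}_{\text{ratio estimators}} .
\]
So a suitably started ratio estimator is minimax optimal among likelihood-based methods when $D=2$, and it loses a power of $\sigma$ when $D\ge3$.

Our algorithm builds on MLMC with sparse combination samples, due to Giles, Kuo and Sloan \cite{gks}. They found its rates for forward problems to be almost the same as those of MIMC. In inference the two differ, because the combination can be formed before exponentiating. The minimax lower bound combines Bakhvalov's averaging argument (see \cite{novak}) with the construction by even and odd subsets that Naor and Shamir \cite{naorshamir} used for secret sharing.

Section \ref{sec:problems} describes the models and Section \ref{sec:method} the classes of algorithms. Section \ref{sec:results} states the results. The lower bounds are proved in Section \ref{sec:lower}, and the appendices contain the upper bounds and the calculations for the models.

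\section{Motivating Problems}\label{sec:problems}

Let $\pi_0$ be a prior on a standard Borel space $\sX$. Given $x$, the data $y$ have density $L(x)=L(x;y)>0$ with respect to a $\sigma$-finite measure $\mu$. For $\alpha\in\bbZ_+^D=\{0,1,\dots\}^D$, let $L_\alpha>0$ be an approximation of $L$. Put
\[
f(dx)=L(x)\pi_0(dx),\qquad f_\alpha(dx)=L_\alpha(x)\pi_0(dx),\qquad Z=f(1),\qquad \pi=f/Z .
\]
Probabilities over the data refer to the prior predictive law $Z\,\mu(dy)$. One evaluation at index $\alpha$ costs $C_\alpha=2^{\langle\gamma,\alpha\rangle}$. The rates $s_i,\gamma_i$ are positive, and we set $\rho_{D+1}=0$.

Throughout, $\sigma,\eps\in(0,1/2]$. The constants $c,C>0$ may change from line to line and never depend on $\sigma$, $\eps$, $\alpha$ or $x$. We write $|\cdot|$ for the maximum norm on $\bbR^n$, $\Omega=[0,1]^D$, and $\|\cdot\|$ for the norm of $L^2(\Omega)$.

\subsection{Elliptic partial differential equation}\label{sec:pde}

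In the \emph{additive-noise model}, $y=\cG(x)+\sigma\xi\in\bbR^n$, where $n$ is fixed. The coordinates of $\xi$ are independent with density proportional to $e^{-\psi}$, for some $\psi:\bbR\to[0,\infty)$. Given approximations $\cG_\alpha$ of $\cG$, define
\begin{equation}\label{eq:additive}
r_\alpha=\frac{y-\cG_\alpha}{\sigma},\qquad \Psi(r)=\sum_{j=1}^n\psi(r_j),\qquad L_\alpha=e^{-\Psi(r_\alpha)} .
\end{equation}
Likewise $r=(y-\cG)/\sigma$, $\Phi=\Psi(r)$ and $L=e^{-\Phi}$. Here $\mu$ is a multiple of Lebesgue measure. Gaussian noise means $\psi(t)=t^2/2$.

The main example is that of \cite[Section 2.1]{lwyj}. Let $x$ be uniform on $[-1,1]^d$. Let $a(x)=a_0+\sum_{j=1}^dx_ja_j\ge a_{\min}>0$, with the $a_j$ smooth on $\Omega$, and let $u(x)\in H^1_0(\Omega)$ solve
\[
-\nabla\cdot(a(x)\nabla u(x))=\mathsf f,\qquad 0\ne\mathsf f\in L^2(\Omega).
\]
Let $u_\alpha(x)$ be the Galerkin approximation by continuous piecewise multilinear functions on the uniform grid with widths $h_i=(2^{\alpha_i}+1)^{-1}$. For $v_1,\dots,v_n\in L^2(\Omega)$, set $\cG=(\langle v_j,u\rangle)_{j\le n}$ and $\cG_\alpha=(\langle v_j,u_\alpha\rangle)_{j\le n}$. We take $s_i=2$ and $\gamma_i=1$, so that $R_k=k/2$.

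\subsection{Log Gaussian Process models}\label{sec:lgp}

Let $x$ be a Gaussian field on $\Omega$ with constant mean and covariance
\[
\sum_{l\in\bbZ^D}\lambda_l\cos(\pi\, l\cdot(z-z')),\qquad
\lambda_l\asymp\prod_{i=1}^D(1+l_i^2)^{-(\beta+1)/2}\quad(l\ne0),
\]
where $\beta>0$ and $\lambda_0\ge0$. By Kolmogorov's criterion we may take $\sX=C(\Omega)$. The prior used in \cite[Section 2.2]{lwyj} is of this form, with $D=2$ and $\beta=1.6$.

In the log Gaussian Cox (LGC) model the data $\{z_j\}$ form a Poisson process of intensity $ne^{x}$. In the log Gaussian density (LGP) model they are $n$ independent points with density $e^x/\int e^x$. The likelihoods are
\[
\text{(LGC)}\quad L=\exp\Big[\sum_jx(z_j)-n\!\int_\Omega e^x\Big],\qquad
\text{(LGP)}\quad L=\exp\Big[\sum_jx(z_j)-n\log\!\int_\Omega e^x\Big].
\]
For LGC, $\mu$ is $e^n$ times the law of a Poisson process of intensity $n$. For LGP it is Lebesgue measure on $\Omega^n$.

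To obtain $L_\alpha$, replace $x(z_j)$ by $\hat x_\alpha(z_j)$. Here $\hat x_\alpha$ depends measurably on $x$, and is continuous and piecewise multilinear on the grid with widths $2^{-\alpha_i}$. Replace $\int e^x$ by $\int e^{\hat x_\alpha}$ or by its trapezoidal approximation on that grid, the rule analysed in \cite[Appendix B]{lwyj}. We take $s_i=\beta/2$, $\gamma_i=1$ and $\sigma=n^{-1/2}$. In these two models $n$ varies, and constants do not depend on it.

\section{Computational Methodology}\label{sec:method}

For a family $(g_\alpha)$, let $\Delta_ig_\alpha=g_\alpha-g_{\alpha-e_i}$, where terms with a negative index are zero. For $S\subseteq\{1,\dots,D\}$ let $\Delta_S=\prod_{i\in S}\Delta_i$, and let $\Delta=\Delta_1\cdots\Delta_D$. The indices that enter $\Delta g_\alpha$ form the set $V(\alpha)=\{\alpha'\in\bbZ_+^D:\alpha-\alpha'\in\{0,1\}^D\}$.

\subsection{Multi-index ratio estimators}

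The MISMC ratio estimator rests on the identity $\pi(\varphi)=\sum_\alpha\Delta f_\alpha(\varphi)/\sum_\alpha\Delta f_\alpha(1)$. For each $\alpha$ in an index set, it runs an SMC sampler with target proportional to $\mathbf L_\alpha\pi_0$, where $\mathbf L_\alpha=\max_{\alpha'\in V(\alpha)}L_{\alpha'}$. This yields particles $x_{\alpha,1},\dots,x_{\alpha,N_\alpha}$ and an estimate $\mathbf Z_\alpha$ of $\pi_0(\mathbf L_\alpha)$. The particles receive the signed weights
\[
w_{\alpha,i}=\frac{\mathbf Z_\alpha}{N_\alpha}\,\frac{\Delta L_\alpha}{\mathbf L_\alpha}(x_{\alpha,i}),
\]
and the weighted sum is divided by $\hat Z=\max\{\sum_{\alpha,i}w_{\alpha,i},Z_{\min}\}$, where $0<Z_{\min}\le Z$. We need only the following features of this construction.

\begin{defn}\label{def:ratio}
For fixed data, a \emph{multi-index ratio estimator} is a random signed measure
\[
\hat\pi=\frac1{\hat Z}\sum_{\alpha\in\bbZ_+^D}\sum_{i=1}^{N_\alpha}w_{\alpha,i}\,\delta_{x_{\alpha,i}},\qquad \hat Z>0,
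\]
such that, for every $\alpha$ and every measurable $A\subseteq\sX$,
\begin{equation}\label{eq:weights}
\bbE\sum_{i=1}^{N_\alpha}|w_{\alpha,i}|\,\one_A(x_{\alpha,i})\le\sum_{\alpha'\in V(\alpha)}f_{\alpha'}(A).
\end{equation}
The sample sizes may be random or zero. The cost is $\COST(\hat\pi)=\sum_\alpha\bbE[N_\alpha]C_\alpha$.
\end{defn}

Unnormalized SMC estimates of non-negative functions are unbiased \cite{delmoral}. So for MISMC the left side of \eqref{eq:weights} equals $\int_A|\Delta L_\alpha|\,d\pi_0$ on the index set, and \eqref{eq:weights} holds. This is true for all invariant mutation kernels and all tempering schedules that are chosen before the run, possibly as functions of the data.

The definition also covers hierarchies started at a non-zero index, sampling from the prior, and the randomized estimator of \cite{rmismc}, which multiplies the weights by $N_\alpha/\bbE N_\alpha$. The cost charges only one evaluation per final particle.

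\subsection{General algorithms}\label{sec:general}

In the additive-noise model we also consider arbitrary adaptive randomized algorithms. An algorithm knows everything except the maps $\cG_\alpha$ and $\cG$. It may query any pair $(\alpha,x)$ at cost $C_\alpha$, and all other operations are free. A \emph{forward query} returns $\cG_\alpha(x)$. A \emph{likelihood query} returns only $L_\alpha(x)$.

MISMC with derivative-free Metropolis--Hastings kernels uses likelihood queries. So do its variants with adaptive tempering or self-normalized increments.

\section{Small-noise complexity}\label{sec:results}

\subsection{Formulation}

The lower bound for ratio estimators uses one assumption, which does not require additive noise. It says that a model which is too coarse in some direction can be told apart from the exact one.

\begin{ass}\label{ass:sep}
The prior has no atoms, and there are $B,\vartheta>0$ such that for all $\sigma$ and $\alpha$
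\[
\cA_\alpha:=\iint\sqrt{L(x;y)L_\alpha(x;y)}\;\mu(dy)\,\pi_0(dx)\le B\Big(\sigma\min_i2^{s_i\alpha_i}\Big)^{\vartheta}.
\]
\end{ass}

The results for general algorithms concern the model \eqref{eq:additive} and use the next two assumptions instead.

\begin{ass}\label{ass:mixed}
For a fixed $C_0\ge1$ and all $\alpha,x$, we have $|\Delta(y-\cG_\alpha(x))|\le C_02^{-\langle s,\alpha\rangle}$. Moreover $\cG_\alpha(x)\to\cG(x)$ as $\min_i\alpha_i\to\infty$.
\end{ass}

\begin{ass}\label{ass:noise}
For some $q\in\{1,\dots,D\}$, the function $\psi$ is $C^{q-1}$, $\psi^{(q-1)}$ is locally Lipschitz, and $|\psi^{(l)}|\le C(1+\psi)$ almost everywhere for $1\le l\le q$. If $q<D$, then $\psi$ has a kink of order $q$. That is, there are $t_0\in\bbR$, $b_0\ne0$ and a polynomial $P$ of degree at most $q$ with
\[
\psi(t_0+t)=P(t)+b_0\max\{t,0\}^q+o(|t|^q),\qquad t\to0 .
\]
\end{ass}

For polynomial $\psi$, and for Student and logistic noise, this holds with $q=D$. It holds with $q=1$ for Laplace noise and with $q=\min\{2,D\}$ for Huber noise. If $q<D$, then $\psi$ is not a polynomial.

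Each type of query has two parameters:
\[
(k,\bar\rho)=
\begin{cases}
(1,\ \rho_1)&\text{for forward queries},\\
(\min\{D,\deg\psi\},\ \max\{\rho_1,R_D/q\})&\text{for likelihood queries}.
\end{cases}
\]
Note that $\bar\rho=\rho_1$ when $q=D$. The upper bounds are expressed through
\[
W(\sigma)=\begin{cases}\sigma^{-R_k}&\rho_k>\rho_{k+1},\\ \sigma^{-R_k}\log(2/\sigma)^C&\rho_k=\rho_{k+1},\end{cases}
\qquad
E(\eps)=\begin{cases}\eps^{-2}&\bar\rho<2,\\ \eps^{-\bar\rho}\log(2/\eps)^C&\bar\rho\ge2.\end{cases}
\]

Fix $\pi_0$, $y$, a measurable $\varphi:\sX\to[-1,1]$ and $Z_{\min}\in(0,1]$. Let $\mathcal P_\sigma$ be the class of all measurable families $(\cG_\alpha)$ that satisfy Assumption \ref{ass:mixed} and $Z\ge Z_{\min}$. Consider the algorithms that estimate $\pi(\varphi)$ with mean square error at most $\eps^2$ throughout $\mathcal P_\sigma$. Let $\COST^*(\sigma,\eps)$ be the infimum of their worst-case expected costs.

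\subsection{Main results}

\begin{theorem}\label{thm:ratio}
Suppose that Assumption \ref{ass:sep} holds and let $\eta\in(0,1)$. There is a $c>0$, depending only on $\eta,B,\vartheta,s,\gamma$, such that for every $\sigma$ the following holds with probability at least $1-\eta$ over the data. For every $\eps\le1/16$, every multi-index ratio estimator with
\begin{equation}\label{eq:accurate}
\sup_{\|\varphi\|_\infty\le1}\bbE\big[(\hat\pi(\varphi)-\pi(\varphi))^2\big]\le\eps^2
\qquad\text{and}\qquad\bbP(\hat Z\ge Z/2)\ge\tfrac12
\end{equation}
satisfies $\COST(\hat\pi)\ge c\,\sigma^{-R_D}\eps^{-2}$.
\end{theorem}

The second condition in \eqref{eq:accurate} holds whenever the denominator has relative mean square error at most $1/8$. In the first, the supremum is outside the expectation, so $\lceil\eps^{-2}\rceil$ exact posterior samples would satisfy it.

\begin{theorem}\label{thm:minimax}
Suppose that Assumption \ref{ass:noise} holds, and consider either type of query.
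\begin{itemize}
\item[(i)] $\COST^*(\sigma,\eps)\le C\,W(\sigma)E(\eps)$, where $C$ may depend on $Z_{\min}$.
\item[(ii)] Let $\pi_0$ have no atoms and let $\varphi=\one_A$ with $\pi_0(A)=1/2$. Suppose that $n\ge2^{k-1}$ or that the noise is Gaussian. There is a $c>0$ such that, whenever $Z_{\min},\sigma,\eps\le c$,
\[
\COST^*(\sigma,\eps)\ge c\,\sigma^{-R_k}\eps^{-\max\{2,\bar\rho\}} .
\]
\end{itemize}
\end{theorem}

The two bounds agree up to logarithmic factors. They agree up to a constant when $\rho_k>\rho_{k+1}$ and $\bar\rho<2$. Table \ref{tab} lists some cases.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\hline
query&noise&exponent of $1/\sigma$&exponent of $1/\eps$\\
\hline
forward&any of those below&$\rho_1$&$\max\{2,\rho_1\}$\\
likelihood&Gaussian&$\rho_1+\rho_2$&$\max\{2,\rho_1\}$\\
likelihood&$\psi(t)=t^4$&$R_{\min\{4,D\}}$&$\max\{2,\rho_1\}$\\
likelihood&Student, logistic&$R_D$&$\max\{2,\rho_1\}$\\
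likelihood&Huber&$R_D$&$\max\{2,\rho_1,R_D/2\}$\\
likelihood&Laplace&$R_D$&$\max\{2,R_D\}$\\
\hline
\end{tabular}
\caption{Minimax exponents for $D\ge2$, under the conditions of Theorem \ref{thm:minimax}(ii).}\label{tab}
\end{table}

The last two rows do not contradict \cite[Theorem 4.2]{lwyj}, which assumes product-form rates for the likelihood itself. They show what is lost when only the forward map has such rates.

The class $\mathcal P_\sigma$ imposes no regularity in $x$, and the proof of (ii) uses this freedom to obtain the factor $\eps^{-2}$. The power of $\sigma$ already arises for affine maps and concentrated posteriors.

\begin{examp}
Take $D=2$, Gaussian noise, $y=0$ and a uniform prior on $[-1,1]^2$. For small $\sigma$, let $\omega_i(\alpha)=\one\{\alpha_i\ge\lfloor s_i^{-1}\log_2(1/\sigma)\rfloor\}$ and
\[
\cG^\pm_\alpha(x)=\big(x_1,\ \sigma x_2\,\omega_1(\alpha)\pm\sigma\,\omega_2(\alpha)\big).
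\]
Both families satisfy Assumption \ref{ass:mixed}. The functions $L^+_\alpha$ and $L^-_\alpha$ are identical unless $\omega_1=\omega_2=1$, in which case $C_\alpha\ge c\,\sigma^{-\rho_1-\rho_2}$. Yet the posterior densities of $x_2$ are proportional to $e^{-(x_2\pm1)^2/2}$, so their means differ by a constant. One forward query of cost $\cO(\sigma^{-\rho_2})$ reveals the sign.
\end{examp}

We now describe the algorithm behind Theorem \ref{thm:minimax}(i). It applies the combination technique to the residual or to the log-likelihood.

\begin{prop}\label{prop:surrogate}
Suppose that Assumptions \ref{ass:mixed} and \ref{ass:noise} hold, and consider either type of query. For each $\delta\in(0,1/2]$ there is a function $\Phi^\delta$ with
\[
|\Phi^\delta(x)-\Phi(x)|\le\delta\,(1+\Phi(x))\qquad\text{for all }x,
\]
which can be evaluated at any point at cost at most $C\,W(\sigma)\,\delta^{-\bar\rho}\log(2/\delta)^C$.
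\end{prop}

Put $\delta_j=2^{-j-3}$ and $\tilde L_j=\exp(-\Phi^{\delta_j})$ for $j\ge0$, and $\tilde L_{-1}=0$. All levels use the same tempered target $\bar\pi\propto\bar L\pi_0$, where $\bar L=\tilde L_0^{5/8}$.

A sampler for $\bar\pi$ has \emph{constant} $K\ge1$ if, for every $N$, it can use at most $N$ evaluations of $\bar L$ to return a probability measure $\Gamma^N$ with at most $N$ atoms such that
\[
\bbE\big[(\Gamma^N(g)-\bar\pi(g))^2\big]\le K\|g\|_\infty^2/N\qquad\text{for all bounded measurable }g .
\]
Any method may be used, SMC included. For example, self-normalized importance sampling from a proposal $\pi'$ has $K=4\pi'((d\bar\pi/d\pi')^2)$ by \cite[Theorem 2.1]{agapiou}.

\begin{algorithm}[h]
\caption{Multilevel ratio estimator with combined log-likelihoods}\label{algo}
For $j=0,\dots,J$, repeat steps (i) and (ii).
\begin{itemize}
\item[(i)] Run the sampler for $\bar\pi$ to obtain $\Gamma^{N_j}$.
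\item[(ii)] Evaluate $g_j=(\tilde L_j-\tilde L_{j-1})/\bar L$ at the atoms of $\Gamma^{N_j}$.
\end{itemize}
Let $U(\zeta)=\sum_{j=0}^J\Gamma^{N_j}(g_j\zeta)$. Return $U(\varphi)/U(1)$ clipped to $[-1,1]$, or $0$ if $U(1)=0$.
\end{algorithm}

The next bound involves no lower bound on $Z$, so it also applies to concentrated posteriors.

\begin{theorem}\label{thm:algo}
Suppose that Assumptions \ref{ass:mixed} and \ref{ass:noise} hold, that the sampler has constant $K$, and that $\pi_0(L^{1/2})/Z\le\chi$. Given $K$ and $\chi$, one can choose $J$ and $(N_j)$ so that Algorithm \ref{algo} has mean square error at most $\eps^2$ for every $\|\varphi\|_\infty\le1$, and cost at most $C\,K\,W(\sigma)E(\eps/\chi)$.
\end{theorem}

Ratio estimators attain the exponent of Theorem \ref{thm:ratio} on $\mathcal P_\sigma$ if they are started at the index
\begin{equation}\label{eq:m}
m=(m_1,\dots,m_D),\qquad m_i=\lceil s_i^{-1}\log_2(1/\sigma)\rceil .
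\end{equation}

\begin{prop}\label{prop:shift}
Suppose that Assumption \ref{ass:noise} holds with $q=D$, and that $\rho_1<2$. Consider the ratio estimator started at $m$, with samples from the prior. For a suitable total degree index set and sample sizes, it has mean square error at most $\eps^2$ on $\mathcal P_\sigma$ and cost at most $C\sigma^{-R_D}\eps^{-2}$.
\end{prop}

Under these conditions and those of Theorem \ref{thm:minimax}(ii), this estimator is therefore optimal up to a constant among likelihood-based algorithms whenever $\deg\psi\ge D$.

\begin{rem}
Some condition on $n$ is needed in Theorem \ref{thm:minimax}(ii). If $n=1$ and $\psi(t)=t^4$, then $L_\alpha$ determines $r_\alpha^2$. Applying the Gaussian case of Proposition \ref{prop:surrogate} and squaring gives the upper bound with $k=\min\{2,D\}$. We do not determine the least admissible $n$ in general, nor the exact powers of the logarithms.
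\end{rem}

\subsection{Verification of assumptions}

The three propositions below are proved in Appendix \ref{app:models}. The first two need no mixed regularity.

\begin{prop}\label{prop:pde}
In the elliptic problem of Section \ref{sec:pde}, suppose that $\mathsf f$ lies in the span of $v_1,\dots,v_n$, and that the noise has a finite moment of some positive order. Then Assumption \ref{ass:sep} holds, and the bound of Theorem \ref{thm:ratio} is $c\,\sigma^{-D/2}\eps^{-2}$.
\end{prop}

The span condition says that the compliance $\langle\mathsf f,u\rangle$ is observed. For constant forcing this is a multiple of the mean pressure. The point observations in the experiments of \cite{lwyj} are not covered.

\begin{prop}\label{prop:lgp}
The LGC and LGP models of Section \ref{sec:lgp} satisfy Assumption \ref{ass:sep}, and the bound of Theorem \ref{thm:ratio} is $c\,n^{D/\beta}\eps^{-2}$.
\end{prop}

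Finally, the gap between ratio estimators and Algorithm \ref{algo} occurs on a single elliptic problem, with no hypothesis on the sampler.

\begin{prop}\label{prop:gap}
In Section \ref{sec:pde}, take $D\ge2$, $d=n=1$, $a(x)=3+x$, $\mathsf f=v_1=\prod_i\sin(\pi z_i)$ and Gaussian noise. Let $\eta\in(0,1)$. With probability at least $1-\eta$ over the data, the following hold for all $\eps\le1/16$.
\begin{itemize}
\item[(a)] Every multi-index ratio estimator satisfying \eqref{eq:accurate} costs at least $c\,\sigma^{-D/2}\eps^{-2}$.
\item[(b)] With a suitable sampler, Algorithm \ref{algo} has mean square error at most $\eps^2$ for all $\|\varphi\|_\infty\le1$, at cost at most $C\sigma^{-k/2}\eps^{-2}\log(2/\sigma)^C$. Here $k=1$ for forward queries and $k=2$ for likelihood queries.
\end{itemize}
\end{prop}

\section{Proofs relating to Theorems \ref{thm:ratio} and \ref{thm:minimax}(ii)}\label{sec:lower}

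We will often use the following fact, which is proved by summing over unit intervals. If $t(\cdot)$ is a function on a countable set and $\#\{t\le T\}\le C(1+T)^D$ for all $T\ge0$, then
\begin{equation}\label{eq:count}
\sum_{t\ge j}2^{-\vartheta t}\le C'(1+j)^D2^{-\vartheta j}\qquad(j\ge0),
\end{equation}
where $C'/C$ depends only on $D$ and $\vartheta>0$.

\subsection{Ratio estimators}

The first lemma shows that cheap indices put almost no weight on a set carrying half of the posterior mass. The second shows that the estimator must spread this mass over many atoms.

\begin{lem}\label{lem:cheap}
Suppose that Assumption \ref{ass:sep} holds. There is a $T_0>0$, depending only on $\eta,B,\vartheta,s,\gamma$, with the following property. Let $\cC=\{\alpha:C_\alpha\le(2^{T_0}\sigma)^{-R_D}\}$. With probability at least $1-\eta$ over the data, there is a measurable set $A$ such that
\[
\pi(A)\ge\tfrac12,\qquad\sum_{\alpha\in\cC}f_\alpha(A)\le2^{-D-7}Z .
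\]
\end{lem}

\begin{proof}
Put $t_i=\log_2(1/\sigma)-s_i\alpha_i$ and $t^*=\max_it_i$, so that $\cA_\alpha\le B2^{-\vartheta t^*}$. An index belongs to $\cC$ exactly when $\sum_i\rho_it_i\ge T_0R_D$. For such an index, $t^*\ge T_0$ and $-R_Dt^*/\rho_i\le t_i\le t^*$ for every $i$. Hence at most $C(1+T)^D$ members of $\cC$ have $t^*\le T$, and \eqref{eq:count} gives
\[
\sum_{\alpha\in\cC}\cA_\alpha\le C(1+T_0)^D2^{-\vartheta T_0}.
\]
Let $\zeta=2^{-(D+7)/2}$, and choose $T_0$ so that the right side is at most $\eta\zeta/2$.

Define $S(x)=\sum_{\alpha\in\cC}\sqrt{L_\alpha(x)/L(x)}$. The mean of $\pi(S)$ over the data is
\[
\int\pi(S)\,Z\,d\mu=\iint SL\,d\pi_0\,d\mu=\sum_{\alpha\in\cC}\cA_\alpha .
\]
So $\pi(S)\le\zeta/2$ with probability at least $1-\eta$. In that case $A=\{S\le\zeta\}$ has $\pi(A)\ge1/2$. On $A$ we have $\sum_{\alpha\in\cC}L_\alpha\le S^2L\le\zeta^2L$, and integration gives the claim.
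\end{proof}

\begin{lem}\label{lem:atoms}
Let $\pi$ have no atoms, and let $\hat\pi$ be a random finitely supported signed measure satisfying the first condition in \eqref{eq:accurate}. Then $Q=\sum_x\hat\pi(\{x\})^2$ has $\bbE Q\le\eps^2$.
\end{lem}

\begin{proof}
Choose successively finer finite measurable partitions $\mathcal B_1,\mathcal B_2,\dots$ of $\sX$ that separate points. Take $\varphi$ constant on the cells of $\mathcal B_l$, with independent uniform signs as values. Averaging \eqref{eq:accurate} over the signs gives
\[
\bbE\sum_{A\in\mathcal B_l}(\hat\pi(A)-\pi(A))^2\le\eps^2 .
\]
As $l\to\infty$, the atoms of $\hat\pi$ eventually lie in distinct cells, and the $\pi$-masses of these cells tend to zero. The lower limit of the sum is therefore at least $Q$. Apply Fatou's lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ratio}]
Fix data for which Lemma \ref{lem:cheap} provides a set $A$. We may assume that the cost is finite, so that $\hat\pi$ is almost surely finitely supported. Let
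\[
Y=\sum_{\alpha\in\cC}\sum_{i=1}^{N_\alpha}|w_{\alpha,i}|\,\one_A(x_{\alpha,i}).
\]
If $\alpha\in\cC$ then $V(\alpha)\subseteq\cC$, and each index lies in at most $2^D$ of the sets $V(\alpha)$. Hence \eqref{eq:weights} gives $\bbE Y\le Z/128$. By Markov's inequality, \eqref{eq:accurate} and Lemma \ref{lem:atoms}, the four events
\[
\hat Z\ge Z/2,\qquad Y\le Z/16,\qquad\hat\pi(A)\ge1/4,\qquad Q\le16\eps^2
\]
fail with probabilities at most $1/2$, $1/8$, $1/16$ and $1/16$. So they all hold with probability at least $1/4$.

Let $P$ be the set of locations of the particles whose index is outside $\cC$. On these events, $\hat\pi(A\setminus P)\le Y/\hat Z\le1/8$. The Cauchy--Schwarz inequality then gives
\[
\tfrac18\le\hat\pi(A\cap P)\le\sqrt{Q\,\#P}\le4\eps\sqrt{\#P}.
\]
Thus $\sum_{\alpha\notin\cC}\bbE N_\alpha\ge2^{-12}\eps^{-2}$. Each of these particles costs more than $(2^{T_0}\sigma)^{-R_D}$.
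\end{proof}

\subsection{General algorithms}

We work under the hypotheses of Theorem \ref{thm:minimax}(ii). For $a\in\bbR$ and $t\in(0,1]^k$, let
\[
\kappa(a,t)=\Big|\sum_{S\subseteq\{1,\dots,k\}}(-1)^{\#S}\,\psi\Big(a+\sum_{i\in S}t_i\Big)\Big|
\]
be the size of a $k$-th finite difference of $\psi$. The next lemma hides a change of this size in the log-likelihood from every query that is coarse in one of the first $k$ directions.

\begin{lem}\label{lem:parity}
For each $a_*>0$ there is a $c_*>0$ such that, if $|a|\le a_*$, $t\in(0,1]^k$, $Z_{\min},\sigma\le c_*$ and $\eps\le c_*\kappa(a,t)$, then
\[
\COST^*(\sigma,\eps)\ge c_*\,\frac{\kappa(a,t)^2}{\eps^2}\prod_{i=1}^k(\sigma t_i)^{-\rho_i}.
\]
\end{lem}

\begin{proof}
Write $\kappa=\kappa(a,t)$. For $i\le k$ let $\ell_i=\lfloor s_i^{-1}\log_2(1/(\sigma t_i))\rfloor$, which is at least $1$ for small $\sigma$, and let $\omega_i(\alpha)=\one\{\alpha_i\ge\ell_i\}$. Call $\alpha$ \emph{fine} if $\omega_1=\dots=\omega_k=1$. A fine query costs at least $c\prod_{i\le k}(\sigma t_i)^{-\rho_i}$.

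\emph{Two families of residuals.} Suppose first that $n\ge2^{k-1}$. For $b\in\{0,1\}$, let $r_\alpha^b\in\bbR^n$ consist of the $2^{k-1}$ numbers
\[
a+\sum_{i\in S}t_i\,\omega_i(\alpha),\qquad S\subseteq\{1,\dots,k\},\quad\#S\equiv b\pmod 2,
\]
in a fixed order, followed by zeros. If $\omega_i(\alpha)=0$, then adding $i$ to $S$ or removing it changes the parity of $S$ and leaves the entry unchanged. So, unless $\alpha$ is fine, $r^1_\alpha$ is a permutation of $r^0_\alpha$ and $\Psi(r_\alpha^0)=\Psi(r_\alpha^1)$. When $k=1$ the two vectors are then equal, which covers forward queries. For fine $\alpha$, and hence in the limit, $|\Psi(r^0_\alpha)-\Psi(r^1_\alpha)|=\kappa$.

The remaining case is Gaussian noise with $n=1$ and $k=2$. Then $\kappa=t_1t_2$, and $r^b_\alpha=t_1\omega_1+(-1)^bt_2\omega_2/2$ has the same two properties of $\Psi(r^b_\alpha)$.

In both cases $\Delta(\sigma r^b_\alpha)$ vanishes except at $\alpha=0$ and at $\alpha=\ell_ie_i$. Its size there is at most $\sigma a_*\le1$ and $\sigma t_i\le2^{-s_i\ell_i}$, respectively. The limiting likelihood values $l_0,l_1$ lie in $[c_1,1]$, where $c_1>0$ depends only on $a_*,\psi,n,k$. Since $|\log l_1-\log l_0|=\kappa$, we have $|l_1-l_0|\ge c_1\kappa$.

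\emph{A random problem.} Split $A$ into $M$ cells of equal prior mass, and attach independent uniform bits to them. Let $b(x)$ be the bit of the cell containing $x$, and let $b(x)=0$ outside $A$. Set $\cG_\alpha(x)=y-\sigma r_\alpha^{b(x)}$. This family belongs to $\mathcal P_\sigma$ if $Z_{\min}\le c_1$. With $\bar b$ the average of the bits,
\[
\pi(\varphi)=h(\bar b),\qquad h(p)=\frac{l_0+p(l_1-l_0)}{2l_0+p(l_1-l_0)} .
\]
The function $h$ is monotone on $[0,1]$, with $|h'|\ge l_0|l_1-l_0|/4\ge\kappa':=c_1^2\kappa/4$.

Take an algorithm with finite expected cost and mean square error at most $\eps^2$ on $\mathcal P_\sigma$. Reveal the bit of a cell whenever a fine query is made in it, and let $N$ be the number of bits revealed. The answers to all other queries do not depend on the bits. So, given the algorithm's randomness and everything it has seen, the other $M-N$ bits are independent and uniform. The conditional variance of $\bar b$ is $(M-N)/(4M^2)$, and that of $h(\bar b)$ is at least $\kappa'^2$ times as large. Therefore
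\[
\eps^2\ge\kappa'^2\,\frac{M-\bbE N}{4M^2}.
\]
Choose $M=\lfloor\kappa'^2/(8\eps^2)\rfloor$, which is at least $1$ if $c_*$ is small. Then $\bbE N\ge M/2$. The worst-case expected cost is at least its average over the bits, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}(ii)]
The function $\psi$ is not a polynomial of degree less than $k$. Hence there are $a\in\bbR$ and $\tau\in(0,1]$ with $\kappa_0=\kappa(a,(\tau,\dots,\tau))>0$. Otherwise every mollification of $\psi$ would have zero $k$-th derivative, and their limit $\psi$ would be such a polynomial. We apply Lemma \ref{lem:parity} three times, with one sufficiently large $a_*$.

First, the choice $t=(\tau,\dots,\tau)$ gives the bound $c\,\sigma^{-R_k}\eps^{-2}$.

Second, let $N=\lfloor c_*\kappa_0/\eps\rfloor$. The signed difference at $a$ with steps $(\tau,\dots,\tau)$ is the sum of the signed differences at $a+j\tau/N$, $0\le j<N$, with steps $(\tau/N,\tau,\dots,\tau)$. One of these has size at least $\kappa_0/N\ge\eps/c_*$. The lemma gives the bound $c\,\sigma^{-R_k}\eps^{-\rho_1}$.

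Third, consider likelihood queries with $q<D$, so that $k=D$. Take all steps equal to a small $\tau'$, and take the base point $t_0-(D-1)\tau'$. The $D$-th difference annihilates $P$, and only the point with $\#S=D$ lies to the right of $t_0$. So the difference has size $(|b_0|+o(1))\tau'^q$. With $\tau'=C\eps^{1/q}$, the lemma gives the bound $c\,\sigma^{-R_D}\eps^{-R_D/q}$.

The largest of the applicable bounds is the one claimed.
\end{proof}

\appendix

\section{Proofs relating to the upper bounds}

We begin with a chain rule for mixed differences. A version for the exponential with $D=2$ is \cite[Proposition 4.2]{lwyj}.

\begin{lem}\label{lem:chain}
Let $S\ne\emptyset$, let $\alpha_i\ge1$ for $i\in S$, and let $V=\{\alpha-\sum_{i\in U}e_i:U\subseteq S\}$. Suppose that the vectors $g_{\alpha'}\in\bbR^n$ satisfy $|\Delta_Tg_{\alpha'}|\le C_1\prod_{i\in T}d_i$ whenever $\emptyset\ne T\subseteq S$ and $\alpha'\in V$ agrees with $\alpha$ on $T$. Let $F$ be continuous, with weak derivatives of orders $1,\dots,\#S$ bounded by $M$ on an open convex set containing $\{g_{\alpha'}:\alpha'\in V\}$. Then
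\[
|\Delta_SF(g_\alpha)|\le C(C_1,n,D)\,M\prod_{i\in S}d_i .
\]
\end{lem}

\begin{proof}
By mollification we may take $F$ smooth. Let $g(\cdot)$ be the multilinear interpolant on $[0,1]^S$ of the values $g_{\alpha'}$. Then $\Delta_SF(g_\alpha)$ is the integral of $\partial_S(F\circ g)$ over the cube, where $\partial_S=\prod_{i\in S}\partial_i$. By the chain rule,
\[
\partial_S(F\circ g)=\sum F^{(l)}(g)[\partial_{T_1}g,\dots,\partial_{T_l}g],
\]
where the sum is over all partitions $\{T_1,\dots,T_l\}$ of $S$. Each $\partial_Tg$ is a convex combination of the differences $\Delta_Tg_{\alpha'}$ in the hypothesis.
\end{proof}

Summing Assumption \ref{ass:mixed} over the directions outside $T$, and over the indices that are not below $\alpha$, gives respectively
\begin{equation}\label{eq:partial}
|\Delta_T(\sigma r_\alpha)|\le C\prod_{i\in T}2^{-s_i\alpha_i},\qquad
|\sigma r_\alpha-\sigma r|\le C\max_i2^{-s_i\alpha_i}.
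\end{equation}
The first bound includes $T=\emptyset$. With $m$ as in \eqref{eq:m}, $\nu\in\bbZ_+^D$ and $T\neq\emptyset$, it follows that
\begin{equation}\label{eq:shifted}
|\Delta_Tr_{m+\nu}|\le C\prod_{i\in T}2^{-s_i\nu_i},\qquad|r_{m+\nu}-r|\le C .
\end{equation}
By Assumption \ref{ass:noise}, $\log(1+\psi)$ is Lipschitz. So, on any ball of fixed radius about $r$,
\begin{equation}\label{eq:local}
|\nabla^l\Psi|\le C(1+\Phi)\quad\text{almost everywhere},\qquad1\le l\le q .
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:surrogate}]
Fix $x$. For likelihood queries, let $H_\alpha=\Psi(r_\alpha)=-\log L_\alpha$, $H=\Phi$ and $M=1+\Phi$. For forward queries, let $H_\alpha=r_\alpha$, $H=r$ and $M=1$, and read $q=D$ in Steps 1 to 3. Let $\Lambda=1$ if $\rho_k>\rho_{k+1}$, and $\Lambda=\log(2/\sigma)^D$ otherwise. For every integer $j\ge0$ we construct $H^{(j)}$ with
\begin{equation}\label{eq:goal}
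|H^{(j)}-H|\le CM\Lambda(1+j)^D2^{-j},\qquad
\COST(H^{(j)})\le C\Lambda\,\sigma^{-R_k}(1+j)^D2^{\bar\rho j}.
\end{equation}

\emph{Step 1: blocks.} For $\nu\in\bbZ_+^D$ with support $S$, define
\[
B_\nu=\sum_{\alpha:\,(\alpha-m)_+=\nu}\Delta H_\alpha=\Delta_SH_{m+\nu}.
\]
The second equality comes from telescoping in the directions outside $S$. Let $v(\nu)$ be the sum of the $q$ largest of the numbers $s_i\nu_i$.

For $\nu\ne0$, let $T\subseteq S$ consist of the $\min\{q,\#S\}$ directions with the largest $s_i\nu_i$. Then $B_\nu$ is a signed sum of at most $2^D$ terms $\Delta_TH_{m+\nu'}$, where $\nu'\ge0$ agrees with $\nu$ on $T$. Lemma \ref{lem:chain}, \eqref{eq:shifted} and \eqref{eq:local} give $|B_\nu|\le CM2^{-v(\nu)}$. Since $\sum_{\nu\le\nu'}B_\nu=H_{m+\nu'}$, we have $H=\sum_\nu B_\nu$. By \eqref{eq:count},
\begin{equation}\label{eq:tail}
\sum_{v(\nu)>j}|B_\nu|\le CM(1+j)^D2^{-j}.
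\end{equation}

\emph{Step 2: the case $k=D$.} Put $H^{(j)}=\sum_{v(\nu)\le j}B_\nu$. If $t$ is the $q$-th largest of the $s_i\nu_i$, then
\[
\langle\gamma,\nu\rangle\le R_Dt+\rho_1\sum_i(s_i\nu_i-t)_+\le\bar\rho\Big(qt+\sum_i(s_i\nu_i-t)_+\Big)=\bar\rho\,v(\nu).
\]
So each of the $\cO((1+j)^D)$ blocks costs at most $2^DC_{m+\nu}\le C\sigma^{-R_D}2^{\bar\rho j}$. Together with \eqref{eq:tail}, this proves \eqref{eq:goal}.

\emph{Step 3: the case $k<D$.} Now $q=D$ and $\bar\rho=\rho_1$. Also $H_\alpha$ is a polynomial of degree $k$ in the bounded vector $\sigma r_\alpha$, with coefficients of size $\cO(\sigma^{-k})$. Lemma \ref{lem:chain}, applied on the support of $\alpha$, and \eqref{eq:partial} give
\[
|\Delta H_\alpha|\le C\sigma^{-k}2^{-\langle s,\alpha\rangle}.
\]
For $\alpha=0$ this bound is immediate. To each $\alpha$ attach the numbers
\[
u=\sum_{i\le k}s_i(m_i-\alpha_i)_+,\qquad v=\sum_{i}s_i(\alpha_i-m_i)_+,\qquad w=\sum_{i>k}s_i\min\{\alpha_i,m_i\}.
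\]
Thus $v=v((\alpha-m)_+)$ and $\langle s,\alpha\rangle=\sum_{i\le k}s_im_i-u+v+w$. Because the $\rho_i$ are non-increasing,
\begin{equation}\label{eq:uvw}
|\Delta H_\alpha|\le C2^{u-v-w},\qquad C_\alpha\le C\sigma^{-R_k}2^{-\rho_ku+\rho_1v+\rho_{k+1}w}.
\end{equation}
The sum $u+v+w$ is a weighted $\ell^1$ distance from $\alpha$ to $(m_1,\dots,m_k,0,\dots,0)$. So at most $C(1+T)^D$ indices have $u+v+w\le T$.

Choose $\theta\in(1,\rho_k/\rho_{k+1})$ if $\rho_k>\rho_{k+1}$, and $\theta=1$ otherwise. Put
\[
\cI_j=\{\alpha:\ v\le j,\ \ v+w\le\theta u+j\},\qquad H^{(j)}=\sum_{\alpha\in\cI_j}\Delta H_\alpha .
\]
The error consists of the blocks in \eqref{eq:tail} and of terms $\Delta H_\alpha$ with $t:=v+w-u>j+(\theta-1)u$. Each such term has size at most $C2^{-t}$. For $\alpha\in\cI_j$, substituting $w\le\theta u+j-v$ in \eqref{eq:uvw} and using $v\le j$ gives
\begin{equation}\label{eq:inside}
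C_\alpha\le C\sigma^{-R_k}2^{\rho_1j}\,2^{-(\rho_k-\theta\rho_{k+1})u},\qquad u+v+w\le(1+\theta)u+j .
\end{equation}

Suppose that $\theta>1$. The omitted terms have $u+v+w=t+2u\le Ct$, so by \eqref{eq:count} they sum to at most $C(1+j)^D2^{-j}$. At most $C(1+j)^D(1+T)^D$ members of $\cI_j$ have $u\le T$. Hence \eqref{eq:inside} and \eqref{eq:count} give the cost bound in \eqref{eq:goal}.

Suppose that $\theta=1$. Every index has $u\le C\log(2/\sigma)$. So at most $C\Lambda(1+T)^D$ omitted terms have $t\le T$, and $\#\cI_j\le C\Lambda(1+j)^D$. Again \eqref{eq:goal} follows.

\emph{Step 4: conclusion.} Take the least $j$ with $\Lambda(1+j)^D2^{-j}\le c\delta$, for a small constant $c$. Then $2^j\le C(\Lambda/\delta)\log(2\Lambda/\delta)^D$, which gives the stated cost. For likelihood queries let $\Phi^\delta=H^{(j)}$. For forward queries let $\Phi^\delta=\Psi(H^{(j)})$, and use \eqref{eq:local} with $l=1$.
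\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:algo}]
For every $j$ we have $\frac78\Phi-\frac18\le\Phi^{\delta_j}\le\frac98\Phi+\frac18$. Hence
\begin{equation}\label{eq:sandwich}
e^{-1}L^{3/4}\le\bar L\le eL^{1/2},
\end{equation}
and the mean value theorem gives
\[
|\tilde L_j-L|\le\delta_j(1+\Phi)e^{1/8-7\Phi/8}\le C2^{-j}\bar L .
\]
Since $L\le e\bar L$, it follows that $\|g_j\|_\infty\le C2^{-j}$ for all $j\ge0$.

Let $z=Z/\pi_0(\bar L)$, so that $z\ge1/(e\chi)$. For $\|\zeta\|_\infty\le1$ put $d_\zeta=U(\zeta)-z\pi(\zeta)$. Since $z\pi(\zeta)=\bar\pi(\zeta L/\bar L)$, Minkowski's inequality gives
\begin{equation}\label{eq:mink}
(\bbE d_\zeta^2)^{1/2}\le C2^{-J}+C\sum_{j=0}^J2^{-j}\sqrt{K/N_j}.
\end{equation}
If $U(1)\ge z/2$, the output has error at most $2(|d_\varphi|+|d_1|)/z$. Otherwise its error is at most $2\le4|d_1|/z$. It therefore suffices to make \eqref{eq:mink} of order $\eps'=c\eps/\chi$, for a small constant $c$. Note that $\chi\ge1$, because $L\le1$.

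Take $J=\lceil\log_2(1/\eps')\rceil$. If $\bar\rho<2$, fix $p\in(\bar\rho,2)$ and take $N_j=\lceil K\eps'^{-2}2^{-pj}\rceil$. If $\bar\rho\ge2$, take $N_j=\lceil K(J+1)^2\eps'^{-2}4^{-j}\rceil$. In both cases \eqref{eq:mink} is at most $C\eps'$, and rounding up changes $N_j$ by a bounded factor. By Proposition \ref{prop:surrogate}, the cost is at most
\[
C\,W(\sigma)\sum_{j=0}^JN_j\,2^{\bar\rho j}(1+j)^C\le C\,K\,W(\sigma)E(\eps/\chi).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}(i)]
Use importance sampling from $\pi_0$. By \eqref{eq:sandwich}, $\bar L\le e$ and $\pi_0(\bar L)\ge Z_{\min}/e$. So Theorem \ref{thm:algo} applies on all of $\mathcal P_\sigma$ with $K=4e^2/Z_{\min}$ and $\chi=1/Z_{\min}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:shift}]
The derivatives of $e^{-\Psi}$ up to order $D$ are bounded by $C(1+\Psi)^De^{-\Psi}\le C$. By Lemma \ref{lem:chain} and \eqref{eq:shifted}, the mixed differences of the family $\nu\mapsto L_{m+\nu}$ are at most $C2^{-\langle s,\nu\rangle}$, uniformly in $x$ and $\sigma$. The rest is the standard MIMC calculation \cite{mimc}.

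Fix $p\in(\rho_1,2)$ and let $\eps'=c\eps$. Use the indices with $2^{p\langle s,\nu\rangle}\le\eps'^{-2}$, with $N_\nu=\lceil\eps'^{-2}2^{-p\langle s,\nu\rangle}\rceil$ samples each. For both the numerator and the denominator, the bias and the standard deviation are at most $C\eps'\sum_\nu2^{-(1-p/2)\langle s,\nu\rangle}\le C\eps'$. The error of the ratio is at most $1/Z_{\min}$ times the sum of their errors. The cost is at most
\[
C\sigma^{-R_D}\eps'^{-2}\sum_\nu2^{-(p-\rho_1)\langle s,\nu\rangle}\le C\sigma^{-R_D}\eps^{-2}.\qedhere
\]
\end{proof}

\section{PDE, LGC and LGP results}\label{app:models}

\begin{proof}[Proof of Proposition \ref{prop:pde}]
Fix a direction $i$. For $h=1/N$ with $N$ a positive integer, let $P_h$ average a function over the cells of width $h$ in the variable $z_i$. Define the seminorms
\[
p_h(g)=h^{-1}\|g-P_hg\|,\qquad p_0(g)=\|\partial_ig\|/\sqrt{12}.
\]
The function $\partial_iu_\alpha$ is piecewise constant in $z_i$. Galerkin orthogonality therefore gives
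\begin{equation}\label{eq:energy}
\langle\mathsf f,u-u_\alpha\rangle=\int_\Omega a\,\nabla(u-u_\alpha)\cdot\nabla(u-u_\alpha)\ge a_{\min}\,h_i^2\,p_{h_i}(\partial_iu)^2 .
\end{equation}

We claim that $p_h(\partial_iu(x))\ge c$ for all $h$ and $x$. The cube is convex, so $-\nabla\cdot a(x)\nabla$ is an isomorphism from $H^2\cap H^1_0$ onto $L^2$ \cite[Theorem 3.2.1.2]{grisvard}. It depends continuously on $x$, so $\mathcal K=\{\partial_iu(x):x\in[-1,1]^d\}$ is compact in $H^1$.

Poincar\'e's inequality gives $p_h(g)\le\|\partial_ig\|$, and Taylor's theorem gives $p_h(g)\to p_0(g)$ as $h\to0$ for smooth $g$. Hence $p_h\to p_0$ uniformly on $\mathcal K$. If $p_0$ or some $p_h$ vanished at $\partial_iu(x)$, then $\partial_i^2u(x)=0$. The boundary condition would force $u(x)=0$, contrary to $\mathsf f\ne0$. So each seminorm has a positive minimum on $\mathcal K$, and the claim follows.

By \eqref{eq:energy} and the span condition, $|\cG(x)-\cG_\alpha(x)|\ge c\max_i4^{-\alpha_i}$ for all $x$ and $\alpha$. Let $\mathsf p$ be the density of $\xi_1$, and choose $\vartheta>0$ with $\bbE|\xi_1|^{2\vartheta}<\infty$. For any shift $b\neq0$, at least one of $|t|$ and $|t+b|$ is at least $|b|/2$. The Cauchy--Schwarz inequality gives
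\[
\int\sqrt{\mathsf p(t)\mathsf p(t+b)}\,dt\le2\,\bbP(|\xi_1|\ge|b|/2)^{1/2}\le C|b|^{-\vartheta}.
\]
The integral $\int\sqrt{LL_\alpha}\,d\mu$ is a product of $n$ such integrals, each at most one. One of them has $|b|=|\cG(x)-\cG_\alpha(x)|/\sigma$, which proves Assumption \ref{ass:sep}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lgp}]
On each cell, $\hat x_\alpha$ is a convex combination of its vertex values. By convexity, the trapezoidal rule overestimates $\int e^{\hat x_\alpha}$ and so decreases $L_\alpha$. It is thus enough to treat the exact integral.

For LGC, $\int\sqrt{LL_\alpha}\,d\mu=e^{-n\mathsf H/2}$ with $\mathsf H=\int(e^{x/2}-e^{g/2})^2$ and $g=\hat x_\alpha$. For LGP the same integral equals $(1-\mathsf H/2)^n\le e^{-n\mathsf H/2}$. There $\mathsf H=\int(e^{x/2}-e^{g/2})^2/\int e^x$, and $g$ is $\hat x_\alpha$ plus the constant that makes $\int e^g=\int e^x$. Since $|1-e^{t/2}|\ge\frac13\min\{|t|,1\}$, in both cases
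\[
\mathsf H\ge\tfrac19\,e^{-2\|x\|_\infty}\int_\Omega\min\{(x-g)^2,1\}.
\]

Fix $i$, and let $h=2^{-\alpha_i}$ and $\tau=h/3$. Let $\Omega'$ be the set of points whose $i$-th coordinate lies in the first third of its cell, so that $\Omega'$ has volume $1/3$. Put
\[
Y(z)=x(z)-2x(z+\tau e_i)+x(z+2\tau e_i),\qquad z\in\Omega' .
\]
The same second difference of $g$ vanishes. So $|Y(z)|$ is at most four times the largest value of $|x-g|$ at the three points, and
\[
\mathsf H\ge\tfrac1{144}\,e^{-2\|x\|_\infty}\int_{\Omega'}\min\{Y(z)^2,1\}\,dz .
\]

The variable $Y(z)$ is centred Gaussian with variance $16\sum_l\lambda_l\sin^4(\pi l_i\tau/2)$. The frequencies $l=je_i$ with $1/(2\tau)\le j\le3/(2\tau)$ contribute at least $ch^\beta$. Hence $\bbE|Y(z)|^{-1/2}\le Ch^{-\beta/4}$. Jensen's inequality on $\Omega'$, followed by the Cauchy--Schwarz inequality, gives
\[
\bbE\,\mathsf H^{-1/8}\le C\big(\bbE e^{\|x\|_\infty/2}\big)^{1/2}\sup_z\big(1+\bbE|Y(z)|^{-1/2}\big)^{1/2}\le Ch^{-\beta/8}.
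\]
The exponential moment is finite by Fernique's theorem. Since $e^{-t/2}\le Ct^{-1/8}$, we obtain
\[
\cA_\alpha\le C(nh^\beta)^{-1/8}=C(\sigma2^{s_i\alpha_i})^{1/4}.
\]
This holds for every $i$, which is Assumption \ref{ass:sep} with $\vartheta=1/4$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gap}]
Part (a) holds with probability at least $1-\eta/2$ by Theorem \ref{thm:ratio} and Proposition \ref{prop:pde}. For (b), write $y=\cG(x^\dagger)+\sigma\xi$ and work on an event $\{|\xi|\le C\}$ of probability at least $1-\eta/2$. We check the hypotheses of Theorem \ref{thm:algo}.

\emph{Mixed rates.} Let $\phi(z)=\sin(\pi z)$, with nodal interpolant $\phi_h$. Its nodal vector is an eigenvector of the one-dimensional mass and stiffness matrices, and is parallel to the load vector of $\phi$. So $u_\alpha$ is a multiple of $\phi_{h_1}\otimes\dots\otimes\phi_{h_D}$, and
\[
\cG_\alpha(x)=\frac1{3+x}\cdot\frac{\prod_i\langle\phi,\phi_{h_i}\rangle^2}{\sum_i\|\phi_{h_i}'\|^2\prod_{j\ne i}\|\phi_{h_j}\|^2},
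\]
where, in $L^2(0,1)$,
\[
\|\phi_h'\|^2=\pi^2\langle\phi,\phi_h\rangle=\frac{1-\cos\pi h}{h^2},\qquad\|\phi_h\|^2=\frac{2+\cos\pi h}6 .
\]
These are positive smooth functions of $h^2\in[0,1/4]$. Thus $\cG_\alpha$ is a smooth function of $(h_1^2,\dots,h_D^2)$, and its mixed differences are $\cO(\prod_i4^{-\alpha_i})$. Since $y$ is bounded, Assumption \ref{ass:mixed} holds.

\emph{The constants $\chi$ and $K$.} The map $\cG(x)$ is a positive multiple of $1/(3+x)$. Together with \eqref{eq:sandwich}, this gives
\begin{equation}\label{eq:quad}
2-\log\bar L(x)\asymp1+\Phi(x)\asymp1+(x-x^\dagger)^2/\sigma^2 .
\end{equation}
Hence $Z\asymp\pi_0(L^{1/2})\asymp\pi_0(\bar L)\asymp\sigma$, and we may take $\chi=C$.

Suppose that $x^\dagger$ is known to lie in a subinterval of $[-1,1]$ of length $\ell$. By \eqref{eq:quad}, a maximizer of $\bar L$ over a grid of spacing $\ell/N_*$ in that interval lies within $C(\sigma+\ell/N_*)$ of $x^\dagger$. For a large constant $N_*$, this halves the interval as long as $\ell\ge C\sigma$. So $\cO(\log(2/\sigma))$ evaluations of $\bar L$ give a point $\hat x$ with $|\hat x-x^\dagger|\le C\sigma$.

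Let $\pi'$ be the Cauchy law with centre $\hat x$ and scale $\sigma$, conditioned on $[-1,1]$. By \eqref{eq:quad}, $d\bar\pi/d\pi'\le C$. The search followed by importance sampling from $\pi'$ is therefore a sampler with constant $K=C\log(2/\sigma)$. If $N$ is less than twice the search budget, any point mass already meets the required bound. Theorem \ref{thm:algo} now gives (b).
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{agapiou} S.~Agapiou, O.~Papaspiliopoulos, D.~Sanz-Alonso and A.~M. Stuart. Importance sampling: intrinsic dimension and computational cost. \emph{Statist. Sci.}, 32:405--431, 2017.

\bibitem{mlsmc} A.~Beskos, A.~Jasra, K.~Law, R.~Tempone and Y.~Zhou. Multilevel sequential Monte Carlo samplers. \emph{Stochastic Process. Appl.}, 127:1417--1440, 2017.

\bibitem{capistran} M.~A. Capistr\'an, J.~A. Christen, M.~L. Daza-Torres, H.~Flores-Arguedas and J.~C. Montesinos-L\'opez. Error control of the numerical posterior with Bayes factors in Bayesian uncertainty quantification. \emph{Bayesian Anal.}, 17:381--403, 2022.

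\bibitem{delmoral} P.~Del~Moral. \emph{Feynman--Kac Formulae}. Springer, 2004.

\bibitem{giles} M.~B. Giles. Multilevel Monte Carlo methods. \emph{Acta Numer.}, 24:259--328, 2015.

\bibitem{gks} M.~B. Giles, F.~Y. Kuo and I.~H. Sloan. Combining sparse grids, multilevel MC and QMC for elliptic PDEs with random coefficients. arXiv:1711.02437, 2017.

\bibitem{gsz} M.~Griebel, M.~Schneider and C.~Zenger. A combination technique for the solution of sparse grid problems. In \emph{Iterative Methods in Linear Algebra}, pages 263--281. North-Holland, 1992.

\bibitem{grisvard} P.~Grisvard. \emph{Elliptic Problems in Nonsmooth Domains}. Pitman, 1985.

\bibitem{mimc} A.-L. Haji-Ali, F.~Nobile and R.~Tempone. Multi-index Monte Carlo: when sparsity meets sampling. \emph{Numer. Math.}, 132:767--806, 2016.

\bibitem{mimcmc} A.~Jasra, K.~Kamatani, K.~Law and Y.~Zhou. A multi-index Markov chain Monte Carlo method. arXiv:1704.00117, 2017.

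\bibitem{latz} J.~Latz, I.~Papaioannou and E.~Ullmann. Multilevel Sequential$^2$ Monte Carlo for Bayesian inverse problems. arXiv:1709.09763, 2017.

\bibitem{lwyj} K.~J.~H. Law, N.~Walton, S.~Yang and A.~Jasra. Multi-index Sequential Monte Carlo ratio estimators for Bayesian inverse problems. arXiv:2203.05351, 2022.

\bibitem{rmismc} X.~Liang, S.~Yang, S.~L. Cotter and K.~J.~H. Law. A randomized multi-index sequential Monte Carlo method. arXiv:2210.15390, 2022.

\bibitem{mathenovak} P.~Math\'e and E.~Novak. Simple Monte Carlo and the Metropolis algorithm. \emph{J. Complexity}, 23:673--696, 2007.

\bibitem{naorshamir} M.~Naor and A.~Shamir. Visual cryptography. In \emph{EUROCRYPT '94}, Lecture Notes in Comput. Sci. 950, pages 1--12. Springer, 1995.

\bibitem{novak} E.~Novak. \emph{Deterministic and Stochastic Error Bounds in Numerical Analysis}. Lecture Notes in Math. 1349. Springer, 1988.

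\bibitem{sst} R.~Scheichl, A.~M. Stuart and A.~L. Teckentrup. Quasi-Monte Carlo and multilevel Monte Carlo methods for computing posterior expectations in elliptic inverse problems. arXiv:1602.04704, 2016.

\bibitem{stuart} A.~M. Stuart. Inverse problems: a Bayesian perspective. \emph{Acta Numer.}, 19:451--559, 2010.

\bibitem{vanmechelen} P.~Vanmechelen, G.~Lombaert and G.~Samaey. Multilevel Markov chain Monte Carlo with likelihood scaling for Bayesian inversion with high-resolution observations. arXiv:2401.15978, 2024.

\bibitem{mismc2} Y.~Xu, A.~Jasra and K.~J.~H. Law. Multi-index sequential Monte Carlo methods for partially observed stochastic partial differential equations. arXiv:1805.00415, 2018.

\end{thebibliography}

\end{document}
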